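# Dimension-Free Shrinkage of the Containing Ellipsoids in Karmarkar's Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Todd showed that Karmarkar's projective algorithm generates ellipsoids containing all dual optimal solutions, and that on nondegenerate problems their radii shrink by a constant factor every $n$ iterations. We prove asymptotic rates that do not depend on the dimension, for problems with a bounded feasible region and unknown optimal value. With exact line search and a unique nondegenerate optimum, the $k$th ellipsoid has diameter $O(2^{-k})$, and the ratio $1/2$ cannot be replaced by a constant below $1/3$. Without any nondegeneracy assumption, steps halfway to the boundary collapse the ellipsoids onto the affine hull of the dual optimal set with asymptotic ratio at most $1/2$. The collapse becomes superlinear if the test for updating the lower bound is tightened and an exact line search is made only when $k$ is a perfect square. The implied constants depend on the problem and the run. The usual worst-case bound is retained but not improved.

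## 1. Introduction

Todd [11] attached to each iterate of Karmarkar's algorithm [6] an ellipsoid that contains the dual optimal set. His Theorem 3.2 bounds the radius of a ball of the same volume by a problem-dependent constant times $\exp(-k/5n)$, assuming nondegeneracy. In his experiments, which used a line search, the radius fell by a factor of at least two per iteration on average. We prove this faster rate for the same ellipsoids, and then show that other step sizes remove the need for nondegeneracy and can give superlinear shrinkage.

The problem and its dual are

$$
(P)\quad \min\{c^Tx:\ Ax=0,\ g^Tx=1,\ x\ge0\},\qquad\quad (D)\quad\max\{z:\ A^Ty+zg\le c\},
$$

where $A$ is $m\times n$ of rank $m\geq1$ and $g\ge0$. We assume that the feasible region of (P) is bounded and that the objective is not constant on it. A feasible $x^0>0$ and a lower bound $z_0$ on the optimal value $z_*$ are given. Let $Y_*=\{y:A^Ty\le c-z_*g\}$. We call (P) *nondegenerate* if every optimal solution has at least $m+1$ positive components; [11] requires this of every feasible solution.

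For feasible $x>0$, let $X=\operatorname{diag}(x)$ and

$$
y(z)=(AX^2A^T)^{-1}AX^2(c-zg),\qquad s(z)=c-zg-A^Ty(z),\qquad p(z)=Xs(z).
$$

Thus $p(z)$ is the projection of $X(c-zg)$ onto the null space of $AX$. That space contains the vector $e$ of ones, so $e^Tp(z)=c^Tx-z$.

Fix $\beta\in[0,1/3]$. Iteration $k$ starts from $x=x^k$ and $z_k$, with gap $\gamma_k=c^Tx^k-z_k$, and does the following.

(i) Test whether $p(z_k)\ge(\beta\gamma_k/n)e$. If so, choose $z_{k+1}$ with $\max\{z:p(z)\ge0\}\le z_{k+1}\le z_*$. If not, put $z_{k+1}=z_k$.

(ii) Put $p=p(z_{k+1})$ and $\bar\gamma=e^Tp$. Choose $\theta\in(0,1)$, and put $\lambda=\theta/\max_jp_j$ and $v=\lambda p$.

(iii) Put $x^{k+1}=X(e-v)/D$, where $D=g^TX(e-v)$.

The maximum in (i) is a valid bound, since $p(z)\ge0$ makes $(y(z),z)$ dual feasible. For $\beta=0$, step (i) covers both the Todd–Burrell bound [13] and the improved bound of [11]. A positive $\beta$ resembles the centrality tests of potential reduction methods [18]. Steps (ii) and (iii) are the usual projective step, parametrized by the fraction $\theta$ of the way from $e$ to the boundary along $-p$. A *half step* has $\theta=1/2$. An *exact step* minimizes Karmarkar's potential function over $\theta$. Every step below is of one of these two kinds.

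Todd's ellipsoid can be written

$$
E_k=\{y:\ \|X(c-z_kg-A^Ty)\|\le\gamma_k\}.\tag{1}
$$

It contains $Y_*$, because for $y\in Y_*$ the vector inside the norm is nonnegative and its components sum to $\gamma_k$. Let $\rho_k$ be the radius of an $m$-dimensional ball with the volume of $E_k$.

Section 2 treats a single step. Section 3 shows that, degenerate or not, the ellipsoids stay bounded and lie within $O(\gamma_k)$ of a fixed affine set containing $Y_*$. Section 4 concerns the accuracy of the lower bounds. The rates are then obtained in Sections 5 and 6:

| Steps | Assumptions | Bound on $\gamma_k$ |
|---|---|---|
| exact | $\beta=0$, unique nondegenerate optimum | $O(2^{-k})$ |
| exact | $\beta>0$, nondegenerate | $k^{O(1)}2^{-k}$ |
| exact | $\beta>0$ or $z_0=z_*$ | $O(\exp(-0.6k/\sqrt n))$ |
| half | $\beta=0$ | $\gamma_{k+1}/\gamma_k\to1/2$ |
| exact if $k$ is a square, otherwise half | $\beta>0$ | $\exp(-\Omega(2^{\sqrt k/4}))$ |

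Several earlier results are close to ours. Ye [17] interpreted the potential function as the logarithmic volume of an ellipsoid in the space of dual slacks. Ye and Todd [20] obtained the volume ratio $2^{-\Omega(\sqrt n)}$ for a path-following method, which amounts to a constant factor in the radius every $O(\sqrt n)$ iterations. For exact line search, one step may reduce the potential by only a constant [7], and convergence can be merely linear [1]. Further estimates of the rate of Karmarkar's method appear in [2,4].

We use ideas from the theory of affine scaling. The estimates of Lemma 3.1 are of the kind found in Tseng and Luo [14] and in [8]. The local potential function of Section 6 is that of Tsuchiya and Muramatsu [16], who also analyzed the projective method with known optimal value and step fractions up to $2/3$ [9]. Tsuchiya and Monteiro [15] made affine scaling superlinear by combining long steps with half steps, which center quadratically. We adapt their idea.

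Exact steps can exceed $2/3$, where affine scaling may be chaotic [3], and our direction also depends on a changing lower bound. To our knowledge, no dimension-free rate was known for exact line search, and no superlinear step rule was known for the projective algorithm with bound updates. Other algorithms converge quadratically [19] or have better worst-case complexity [5]. Our claims concern the projective algorithm and its ellipsoids.

Throughout, $C$ and the constants in $O(\cdot)$ may depend on the data and the run, but not on $k$. The value of $C$ may change from line to line. We write $a\asymp b$ when $a=O(b)$ and $b=O(a)$, and we often drop the index $k$.

## 2. Two Step Sizes

For $v\in R^\ell$ with $v<e$ and $e^Tv>\|v\|^2$, define

$$
\kappa(v)=1-\frac{\|v\|^2}{e^Tv},\qquad F(v)=\ell\ln\kappa(v)-\sum_j\ln(1-v_j).
$$

For the vector $v$ of step (ii), write $\kappa=\kappa(v)$. The potential $f_k=n\ln\gamma_k-\sum_j\ln x^k_j$ and the gap satisfy

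$$
\gamma_{k+1}=\kappa\bar\gamma/D,\qquad f_{k+1}-f_k=n\ln(\bar\gamma/\gamma_k)+F(v)\le F(v).\tag{2}
$$

Positive feasible points are not optimal, so $\kappa>0$ for $\theta<1$. If $\kappa$ vanishes at $\theta=1$, that step gives an optimal solution and we stop. We consider only runs that never stop, so $F\to\infty$ as $\theta\to1$.

**Lemma 2.1.** *If $v\le e/2$ has mean $\mu$ and $F(v)$ is defined, then $F(v)\le-\|v-\mu e\|^2/\mu$.*

*Proof.* Put $V=\|v-\mu e\|^2$ and $t_j=(v_j-\mu)/(1-\mu)$. Since $\kappa(v)=1-\mu-V/(\ell\mu)$,

$$
F(v)=\ell\ln\Big(1-\frac{V}{\ell\mu(1-\mu)}\Big)-\sum_j\ln(1-t_j).
$$

We have $1-t_j\ge1/(2(1-\mu))$, and the right side is at most one. Taylor's theorem therefore gives $-\ln(1-t_j)\le t_j+(1-\mu)t_j^2$. As $\sum t_j=0$, we get $F(v)\le-V/(\mu(1-\mu))+V/(1-\mu)=-V/\mu$. ∎

**Lemma 2.2.** *Half steps and exact steps satisfy $F(v)\le-1/5$ and*

$$
\theta\ge\tfrac12,\qquad 1-v_j\ge\frac\kappa n,\qquad \kappa\le1-\frac1{2\sqrt n},\qquad \tfrac14\le\lambda\bar\gamma\le n,\qquad\|v\|\le\sqrt n.\tag{3}
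$$

*Proof.* Whether or not the test succeeds, $\min_jp_j\le\beta\bar\gamma/n$. For a half step, one component of $v$ is thus $1/2$ and another is at most $\mu/3$. By Lemma 2.1,

$$
-F(v)\ge\frac{(1/2-\mu)^2+4\mu^2/9}{\mu}\ge\frac{\sqrt{13}}3-1>\frac15 .
$$

An exact step does at least as well. It is therefore a stationary point of $F$ in $\lambda$, a condition that has the two equivalent forms

$$
\sum_j\frac1{1-v_j}=\frac n\kappa,\qquad\Big(\sum_j\frac{v_j}{1-v_j}\Big)\Big(\sum_jv_j(1-v_j)\Big)=n\|v\|^2.\tag{4}
$$

The first form gives $1-v_j\ge\kappa/n$, which is clear for a half step.

Both $t/(1-t)$ and $t(1-t)$ increase strictly on $(-\infty,1/2]$, and $v$ is not constant. If $\theta\le1/2$, Chebyshev's sum inequality makes the product in (4) strictly less than $n\|v\|^2$. Hence an exact step has $\theta>1/2$.

The other inequalities follow from $1/4\le\|v\|^2<e^Tv=\lambda\bar\gamma\le\sqrt n\,\|v\|$. ∎

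By (2) and the arithmetic-geometric mean inequality, every run has the guarantee used in [11]:

$$
\gamma_k\le(e^Tx^k/n)\exp(f_0/n)\exp(-k/5n).\tag{5}
$$

## 3. Dual Ellipsoids

Write $\varepsilon=c^Tx-z_*$ and $\Delta_k=z_*-z_k$. Let $u=p(z_*)$, and let $w$ be the projection of $Xg$ onto the null space of $AX$. Then

$$
p(z)=u+(z_*-z)w,\qquad e^Tu=\varepsilon,\qquad e^Tw=1 .
$$

Fix $y_*\in Y_*$ and put $s^*=c-z_*g-A^Ty_*$. This vector is nonnegative and nonzero, and $x^Ts^*=\varepsilon$. Since $u$ is the projection of $Xs^*$, we have $\|u\|\le\varepsilon$.

We use a theorem of Stewart [10] and Todd [12], which goes back to Dikin: if $M$ has full row rank, then $(MX^2M^T)^{-1}MX^2$ is bounded over all positive diagonal $X$.

**Lemma 3.1.** *For all feasible $x>0$,*

$$
|u_j|\le C\min\{x_j,\varepsilon^2/x_j\},\qquad|w_j|\le Cx_j,\qquad|u^Tw|\le C\varepsilon^2 .
$$

*Proof.* Taking $M=A$ bounds $X^{-1}u$ and $X^{-1}w$. Next let $M$ be $A$ with the row $(c-z_*g)^T$ appended. It has full row rank, since $Ax=0$ and $\varepsilon>0$. The vector $Xu$ lies in the range of $X^2M^T$, and $MXu=(0,\|u\|^2)^T$. Hence

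$$
Xu=X^2M^T(MX^2M^T)^{-1}(0,\|u\|^2)^T=O(\varepsilon^2).
$$

Finally, $u^Tw=g^TXu$. ∎

Since $D=1-w^Tv$, it follows that

$$
D=1-\lambda\Delta_{k+1}\|w\|^2+O(\gamma_k).\tag{6}
$$

The next lemma takes the place of nondegeneracy. It says that no variable can remain at, or keep returning to, a scale between $\gamma_k$ and $1$.

**Lemma 3.2.** *We have $\varepsilon\asymp\bar\gamma\asymp\gamma_k$. The indices split into nonempty sets $I$ and $J$ such that $x^k_j\asymp1$ for $j\in I$ and $x_j^k\asymp\gamma_k$ for $j\in J$. Moreover, $s^*_I=0$.*

*Proof.* Fix $j$ and put $\xi_k=x_j^k/\gamma_k$. By (2) and (3),

$$
\xi_{k+1}=\frac{x_j}{\bar\gamma}\cdot\frac{1-v_j}{\kappa}\ge\frac{x_j}{n\bar\gamma}.\tag{7}
$$

Lemma 3.1 gives $|v_j|\le Cx_j/\bar\gamma$. So if $x_j/\bar\gamma$ is below a suitable constant, then $1-v_j\ge\kappa$ and $\xi_{k+1}\ge\xi_k$. Otherwise (7) bounds $\xi_{k+1}$ below by a constant. Thus $\inf_k\xi_k>0$ for every $j$. It follows that $\varepsilon=x^Ts^*\ge\gamma_k/C$, while $\varepsilon\le\bar\gamma\le\gamma_k$ always holds.

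Let $J$ consist of the indices for which $\xi_k$ is bounded, and let $I$ be its complement. Then $J$ contains the support of $s^*$, and $I\neq\emptyset$ because $g^Tx=1$ and $\gamma_k\to0$. Fix $j\in I$. We must show that $\inf_kx_j^k>0$. Put $t=\lambda\Delta_{k+1}\le n$. By Lemma 3.1,

$$
v_j=tw_j+O(1/\xi_k).
$$

Choose $a>0$ so small that $x_j\le a$ implies $n|w_j|\le1/(8\sqrt n)$.

*Suppose $x_j\le a$.* Then $w_j\le1/n\le\|w\|^2$. So $h=1-tw_j$ is at least $1/2$, and $D\le h+O(\gamma_k)$ by (6). Also $1-v_j=h+O(1/\xi_k)$ and $\gamma_k=O(1/\xi_k)$. Hence there are $K$ and $\nu>1$ such that $\xi_k\ge K$ implies

$$
x_j^{k+1}\ge(1-C/\xi_k)x_j^k,\qquad\xi_{k+1}\ge\nu\xi_k.\tag{8}
$$

The second inequality comes from (3), (7) and $v_j\le1/(4\sqrt n)$. Enlarge $K$ so that $C<K$ and $\prod_{i\ge0}(1-C/(K\nu^i))\ge1/2$.

*Suppose $x_j>a$ and $k$ is large.* If $\Delta_{k+1}/\bar\gamma$ is below a suitable constant, then $v_j\le1/2$ and $D\le2$, so $x_j^{k+1}\ge a/4$. Otherwise (7) and $\gamma_{k+1}\ge\Delta_{k+1}$ give $x_j^{k+1}\ge a\Delta_{k+1}/(n\bar\gamma)$. In both cases $x_j^{k+1}\ge a'$ for a fixed $a'>0$.

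Now take a large $k_0$ such that $\xi_{k_0}\ge K$ and $\gamma_k\le a'/K$ for all $k\ge k_0$. By induction, $\xi_k\ge K$ for all $k\ge k_0$. From $k_0$ on, a maximal stretch of iterations with $x_j\le a$ begins either at $k_0$ or with $x_j\ge a'$. By (8), $x_j$ loses at most a factor of two during the stretch. ∎

Put $b=|I|$, $q=|J|$ and $r=\operatorname{rank}A_I$. The affine set

$$
L=\{y:\ A_I^Ty=(c-z_*g)_I\}
$$

has dimension $m-r$. It contains $Y_*$, since $y_*\in Y_*$ was arbitrary. Let $W_k$ be the largest distance from a point of $E_k$ to $L$.

**Theorem 3.3.** *For any sequence of half steps and exact steps, the ellipsoids $E_k$ are uniformly bounded, $W_k=O(\gamma_k)$, and $\operatorname{vol}E_k=O(\gamma_k^r)$. If (P) is nondegenerate, then $r=m$, and both $\operatorname{diam}E_k$ and $\rho_k$ are $O(\gamma_k)$.*

*Proof.* For $y\in E_k$, (1) gives $|(c-z_kg-A^Ty)_j|\le\gamma_k/x_j$. This is $O(1)$ for all $j$ and $O(\gamma_k)$ for $j\in I$. Since $\Delta_k\le\gamma_k$ and $A$ has rank $m$, the first three assertions follow.

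Every limit point of $\{x^k\}$ has support $I$. The feasible points supported in $I$ thus form a nonempty face, and all of them are optimal. Under nondegeneracy, a vertex of this face supplies $m+1$ independent columns of $\binom{A_I}{g_I^T}$. So $r=m$ and $L$ is a point. ∎

We record some consequences for later use. Lemma 3.2 gives $f_k=b\ln\gamma_k+O(1)$, and hence

$$
\gamma_k\le C\gamma_i\exp(-(k-i)/5b)\qquad(i\le k).\tag{9}
$$

Put $\eta_k=\gamma_k+\Delta_{k+1}/\gamma_k$. Lemmas 3.1 and 3.2 give $u_I=O(\gamma^2)$ and $w_J=O(\gamma)$. For any $\theta\in(0,1)$, therefore,

$$
v_J=\lambda u_J+O(\gamma),\qquad v_I=\lambda\Delta_{k+1}w_I+O(\gamma)=O(\eta),\qquad D=1+O(\eta).\tag{10}
$$

If $r=m$, then $(AX^2A^T)^{-1}$ is bounded and $X^2s^*=O(\gamma^2)$. Thus $y(z_*)=y_*+O(\gamma^2)$, and

$$
u=X\big(s^*+O(\gamma^2)\big).\tag{11}
$$

## 4. Accuracy of the Bounds

By (10), the error in the lower bound affects a step through $\eta_k$. We show that these quantities have a very small sum.

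**Lemma 4.1.** *Let $\beta>0$. If the test succeeds at a large $k$, then $\gamma_k\le C\Delta_k$ and $\Delta_{k+1}\le C\gamma_k^2$. Hence, if it succeeds at large $i<i'$, then $\gamma_{i'}\le C\gamma_i^2$.*

*Proof.* We have $u+\Delta_kw\ge(\beta\gamma/n)e$, with $u_I=O(\gamma^2)$ and $\Delta_kw_J=O(\gamma^2)$. So every component of $u_J$ and of $\Delta_kw_I$ is at least $\beta\gamma/2n$. Since $w$ is bounded, $\Delta_k\ge\gamma/C$. Since $\Delta_k\le\gamma$, we have $w_I\ge(\beta/2n)e$. Thus $p(z_*-t)=u+tw\ge0$ for $t=C\gamma^2$, which gives $\Delta_{k+1}\le C\gamma^2$. Finally, $\gamma_{i'}\le C\Delta_{i'}\le C\Delta_{i+1}$. ∎

**Lemma 4.2.** *If $\beta>0$, then $\sum_{i<k}\eta_i=O(\ln(2+|\ln\gamma_k|))$. The sum is bounded if $z_0=z_*$, or if $\beta=0$ and (P) has a unique, nondegenerate optimal solution.*

*Proof.* By (9), $\sum\gamma_i<\infty$. This settles the case $z_0=z_*$.

Let $\beta>0$. By Lemma 4.1 and (9), the number of successful tests before iteration $k$ is $O(\ln(2+|\ln\gamma_k|))$. Consider an interval of indices $i$, ending at $i'$, on which $\Delta_{i+1}$ has a constant value $\Delta$. Since $\Delta\le\gamma_{i'}$, (9) gives $\Delta/\gamma_i\le C\exp(-(i'-i)/5b)$. Each such interval therefore contributes $O(1)$ to the sum.

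In the remaining case, $x^k$ tends to the optimal vertex $\bar x$, with $b=m+1$ and $r=m$. The dual solution is unique, so strict complementarity gives $s_J^*>0$. By (11), $u_J\ge(\gamma/C)e$.

The matrix $A\bar X$ has full row rank, so the projections converge. The null space of $A_I\bar X_I$ is spanned by $e$, so $w_I\to e/b$. Consequently $u+tw\ge0$ for all large $k$ and all $t\in[C\gamma^2,1/C]$. Since $\Delta_k\to0$, either $\Delta_k<C\gamma^2$ already, or the test succeeds and $\Delta_{k+1}\le C\gamma^2$. Hence $\eta_k=O(\gamma_k)$. ∎

## 5. Exact Line Search

We do not need the normalized iterates to converge. It is enough to follow the largest product $x_js_j^*$, using the inequality $t(1-t)\le1/4$.

**Theorem 5.1.** *Let every step be exact. Assume that $\beta>0$, or that $z_0=z_*$, or that (P) has a unique, nondegenerate optimal solution.*

*(a) If (P) is nondegenerate, then $\gamma_k$, $\operatorname{diam}E_k$ and $\rho_k$ are $O(k^C\sigma^k)$, where*

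$$
\sigma=\min\Big\{\frac12,\ \frac{1+\sqrt{n/(m+1)}}8\Big\}.
$$

*The factor $k^C$ can be omitted if $z_0=z_*$, or if $\beta=0$ and the optimal solution is unique.*

*(b) Degenerate or not, $\gamma_k$ and $W_k$ are $O(\exp(-0.6k/\sqrt n))$. If the optimal solution is unique, they are also $O(\exp(-0.3k/\sqrt{m+1}))$.*

*Proof.* By Theorem 3.3, it suffices to bound $\gamma_k$.

(a) Put $M_k=\max_jx_j^ks_j^*$, so that $M_k\asymp\gamma_k$. By (11), $\lambda x_js_j^*=v_j+O(\eta)$ for every $j$. Hence $\lambda M_k=\theta+O(\eta)$, and

$$
\lambda D\,x_j^{k+1}s_j^*=v_j(1-v_j)+O(\eta)\le\tfrac14+O(\eta).
$$

When $\eta_k$ is below a suitable constant, (10) now gives

$$
M_{k+1}\le\frac{1+C\eta_k}{4\theta}\,M_k.\tag{12}
$$

We know that $\theta\ge1/2$. For a second bound, put $t=\|v\|^2/e^Tv$. The first factor of the product in (4) equals $e^Tv+\sum v_j^2/(1-v_j)$, which is at most $e^Tv\,(1+t/(1-\theta))$. The second factor equals $e^Tv\,(1-t)$. Therefore

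$$
\frac{n\|v\|^2}{(e^Tv)^2}\le\frac{(1-\theta+t)(1-t)}{1-\theta}\le\frac{(2-\theta)^2}{4(1-\theta)} .
$$

By (10) and the Cauchy–Schwarz inequality on $J$, we have $(e^Tv)^2/\|v\|^2\le q+O(\eta)$. It follows that $\theta^2/(2-\theta)^2\ge b/n-O(\eta)$, and so

$$
\theta\ge\frac2{1+\sqrt{n/b}}-O(\eta).
$$

Since $b\ge m+1$, (12) yields $M_{k+1}\le\sigma(1+C\eta_k)M_k$ for small $\eta_k$. After enlarging $C$, this holds for all $k$, because $M_{k+1}=O(M_k)$ by (9). Thus

$$
\gamma_k\le C\sigma^k\exp\Big(C\sum_{i<k}\eta_i\Big).
$$

If $\gamma_k>\sigma^k$, then $|\ln\gamma_k|=O(k)$. Lemma 4.2 now gives both assertions.

(b) Put $h=np/\bar\gamma-e$ and $t=1/(1+\|h\|)$. The point $e-th$ is a positive multiple of $e-\lambda p$ for some $\theta\in(0,1)$. Comparing the exact step with this one, and using $e^Th=0$, we get the standard estimate

$$
\begin{aligned}
F(v)&\le n\ln(1-t\|h\|^2/n)-\sum_j\ln(1-th_j)\\
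&\le-t\|h\|^2-t\|h\|-\ln(1-t\|h\|)=-\|h\|+\ln(1+\|h\|).
\end{aligned}
$$

Now $h_I=-e+O(\eta)$, so $e^Th_J=b+O(\eta)$ and $\|h\|\ge\sqrt{b+b^2/q}-O(\eta)$. The function $s-\ln(1+s)$ is increasing and 1-Lipschitz for $s\ge0$, and is at least $(1-\ln2)s$ for $s\ge1$. Summing (2) and using $f_k=b\ln\gamma_k+O(1)$, we find

$$
\ln\gamma_k\le-(1-\ln2)\,k\sqrt{1/b+1/q}+C+C\sum_{i<k}\eta_i .
$$

Lemma 4.2 absorbs the last term as in (a), since $1-\ln2>0.3$. We always have $1/b+1/q\ge4/n$, and $b\le m+1$ if the optimal solution is unique. ∎

Part (a) proves, in the limit and for exact line search, the halving observed in [11]. It reduces the volume by a factor $2^m$ per iteration. When $n=2(m+1)$, the ratio $\sigma$ is below $0.302$.

The following example shows that no absolute constant below $1/3$ can replace $1/2$. Let $b=m+1$, let $q\geq2$ be even, and let $n=b+q$. Let $Ax=0$ express $x_1=\dots=x_b$, let $g=e$, let $c^Tx$ be the sum of the last $q$ variables, and let $z_0=z_*=0$. The optimal solution is unique and nondegenerate, and $p=Xc$.

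Start with half of the last $q$ variables equal to $t$ times the other half, where $0<t<1$. The step $\theta=(1+t)/(1+t+t^2)$ exchanges the roles of the two halves and has $\kappa=t/(1+t+t^2)$. For this step, the first equation of (4) reduces to

$$
q(1-3\kappa)=2b\kappa(1-\kappa).
$$

This equation has a root $\kappa\in(0,1/3)$, which determines $t$. The stationary point of $F$ is unique, because $(e-v)/\kappa$ is affine in $\lambda/\kappa$ and $F$ is strictly convex in that variable. So this is the exact step, and the pattern repeats forever.

Here $D\to1$, the ratio $\|p\|/\gamma_k<1$ is constant, and $AX^2A^T$ has a nonsingular limit. Hence $\rho_k\asymp\gamma_k$ and $\rho_k^{1/k}\to\kappa$. For fixed $m$, the root $\kappa$ tends to $1/3$ as $q\to\infty$.

## 6. Half Steps and Superlinear Shrinkage

No nondegeneracy is assumed in this section. We measure the centrality of the small variables by

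$$
\delta_k=\|qu_J/\varepsilon-e\| .
$$

**Lemma 6.1.** *Over any stretch of consecutive half steps, $\sum\delta_k^2\le C$. If arbitrarily long stretches occur, then $L$ is the affine hull of $Y_*$.*

*Proof.* The quantity $\phi_k=q\ln\varepsilon-\sum_{j\in J}\ln x_j$ is bounded, by Lemma 3.2. The next value of $\varepsilon$ is $(\varepsilon-u^Tv)/D$, so

$$
\phi_{k+1}-\phi_k=q\ln(1-u^Tv/\varepsilon)-\sum_{j\in J}\ln(1-v_j).
$$

For a half step the last sum is bounded. Hence $1-u^Tv/\varepsilon$ is bounded away from zero. By (10) and $\lambda\varepsilon\asymp1$, it equals $\kappa(v_J)+O(\gamma)$. Also

$$
v_J=\frac{\lambda\varepsilon}q\Big(e+\big(qu_J/\varepsilon-e\big)\Big)+O(\gamma),\tag{13}
$$

and the mean of $v_J$ is $\lambda\varepsilon/q+O(\gamma)$. For large $k$, Lemma 2.1 therefore gives

$$
\phi_{k+1}-\phi_k=F(v_J)+O(\gamma)\le-\delta_k^2/C+O(\gamma).
$$

Summing proves the first assertion.

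If there are arbitrarily long stretches, then $\delta_k\to0$ along a subsequence. On it, the bounded vector $s(z_*)=X^{-1}u$ has components at least $1/C$ on $J$ and $O(\gamma^2)$ on $I$. A limit point gives a point of $L$ that satisfies strictly all the dual constraints indexed by $J$. Thus $Y_*$ has nonempty interior relative to $L$. ∎

**Lemma 6.2.** *Suppose that $k$ is large and $\delta_k+\eta_k$ is below a suitable constant. Then a half step gives $\delta_{k+1}\le C(\delta_k^2+\gamma_k)$, and an exact step gives $\gamma_{k+1}\le C\gamma_k(\delta_k+\eta_k)$.*

*Proof.* For any $\theta\in[1/2,1)$, (10) shows that the largest component of $v$ lies in $J$. By (13), $v_J=\theta e+O(\delta+\gamma)$.

Consider a half step, and mark quantities at $x^{k+1}$ with a plus sign. The vector $A_Jx_J^+=-A_Ix_I^+$ is $O(\gamma)$ and lies in the range of $A_I$. So the null space of $AX^+$ contains a vector $\tilde e$ with $\tilde e_J=e$ and $\tilde e_I=O(\gamma)$.

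Similarly, $s(z_*)_I$ is $O(\gamma^2)$, and it lies in the range of $A_I^T$ because $s_I^*=0$. By adding a vector in the range of $A^T$, we obtain $\tilde s=s(z_*)+O(\gamma^2)$ with $\tilde s_I=0$. For $j\in J$,

$$
\lambda Dx_j^+\tilde s_j=v_j(1-v_j)+O(\gamma)=\tfrac14+O(\delta^2+\gamma).
$$

Thus $4\lambda DX^+\tilde s=\tilde e+O(\delta^2+\gamma)$. Projecting onto the null space of $AX^+$ gives $4\lambda Du^+=\tilde e+O(\delta^2+\gamma)$. Summing components gives $4\lambda D\varepsilon^+=q+O(\delta^2+\gamma)$. Dividing proves the first claim.

For the second, put $\tau=\delta+\eta$ and try $\theta=1-\tau$. Then $\tau\le1-v_j=O(\tau)$ on $J$, and $v_I=O(\tau)$. So $\kappa=\sum v_j(1-v_j)/e^Tv=O(\tau)$, and

$$
F(v)\le n\ln\tau-q\ln\tau+O(1)=b\ln\tau+O(1).
$$

The exact step does at least as well. Now use (2) and $f_k=b\ln\gamma_k+O(1)$. ∎

**Theorem 6.3.** *In each of the following two cases, the ellipsoids $E_k$ are uniformly bounded, contain $Y_*$, lie within $O(\gamma_k)$ of its affine hull, and have volume $O(\gamma_k^{\,m-\dim Y_*})$.*

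*(a) If $\beta=0$ and all steps are half steps, then $\gamma_{k+1}/\gamma_k\to1/2$.*

*(b) If $\beta>0$, and the step is exact when $k$ is a perfect square and a half step otherwise, then*

$$
\gamma_k\le C\exp\big(-2^{\sqrt k/4}/C\big).
$$

*Proof.* The geometric assertions follow from Theorem 3.3 and Lemma 6.1.

(a) By Lemma 6.1, $\delta_k\to0$. So for large $k$, (13) gives $v_J>0$. As $\beta=0$, some component of $v$ is nonpositive, and it must lie in $I$.

Put $t_k=\lambda\Delta_{k+1}$ and $\psi_k=-\sum_{j\in I}\ln x_j^k$. The sequence $\psi_k$ is bounded. We claim that

$$
\psi_{k+1}-\psi_k=b\ln D-\sum_{j\in I}\ln(1-v_j)\le-t_k/b+O(\gamma_k).\tag{14}
$$

Fix a large constant $K$. If $t_k\le K\gamma$, then $v_I=O(\gamma)$ and $D=1+O(\gamma)$, so (14) is immediate.

If $t_k>K\gamma$, then (10) gives $e^Tv_I=t_k+O(\gamma)\geq t_k/2$ and $\|v_I\|^2=t_k^2\|w\|^2+O(t_k\gamma)$. By (6), $\kappa(v_I)=D+O(\gamma)$. Also $D=g^TX(e-v)\ge1/2$. The middle expression in (14) is thus $F(v_I)+O(\gamma)$. Since $v_I$ has a nonpositive component, Lemma 2.1 gives $F(v_I)\le-e^Tv_I/b$. This proves (14).

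Summing shows that $t_k\to0$, so $\eta_k\to0$. Hence $v_I\to0$, $v_J\to e/2$, $\kappa\to1/2$ and $D\to1$. By (2), $\gamma_{k+1}/\bar\gamma\to1/2$. It follows that $\Delta_k=o(\gamma_{k-1})=o(\gamma_k)$, and so $\bar\gamma/\gamma_k\to1$.

(b) Put $G_i=\gamma_{i^2}$. We show that, for large $i$,

$$
G_{i+4}\le CG_i\big(G_i+2^{-2^i}\big).\tag{15}
$$

If the test succeeds twice in the range $i^2\le k<(i+4)^2$, this follows from Lemma 4.1 and (9).

Otherwise there is $l\in\{i,i+2\}$ such that the test fails throughout $l^2\le k<(l+2)^2$. In that range $\Delta_{k+1}$ has a constant value $\Delta\le G_{l+2}$. Put $N=(l+1)^2$. By (9),

$$
\Delta/\gamma_k\le C\exp(-2l/5b)\qquad(l^2\le k\le N+1).\tag{16}
$$

So $\eta_k$ is uniformly small for $l^2\le k\le N$ when $i$ is large.

The $2l$ iterations with $l^2<k<N$ are half steps. By Lemma 6.1, $\delta_k$ falls below any prescribed positive constant within a bounded number of them. From then on, Lemma 6.2 and (9) give $\delta_{k+1}\le C(\delta_k^2+G_l)$, and $\delta_k$ stays small. At least $l$ half steps remain, so

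$$
\delta_N\le C\big(2^{-2^l}+G_l\big).
$$

The step at $N$ is exact, and Lemma 6.2 gives

$$
\gamma_{N+1}\le C\gamma_N(\delta_N+\gamma_N)+C\Delta .
$$

By (16), the last term is at most $\gamma_{N+1}/2$ for large $i$. Absorbing it and applying (9) proves (15).

With $C$ as in (15), put $H_i=-\ln(2CG_i)$. Then $H_i\to\infty$, and $H_{i+4}\ge\min\{2H_i,2^{i-1}\}$ for large $i$. By induction, $H_i$ is eventually at least a positive multiple of $2^{i/4}$. Take $i=\lfloor\sqrt k\rfloor$ and use (9). ∎

Part (a) keeps the bounds and the ellipsoids of [11], drops nondegeneracy, and replaces $n$ iterations per constant factor by one. The exponent $m-\dim Y_*$ is the number of directions in which a set containing $Y_*$ can shrink at all. In part (b), a run reaches gap $\epsilon$ within $O((\ln\ln(1/\epsilon))^2)$ iterations as $\epsilon\to0$, and it still obeys (5). By contrast, the example of Section 5 shows that a line search at every iteration can give only linear convergence.

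Two questions about exact line search remain open. The best absolute constant in Theorem 5.1(a) lies between $1/3$ and $1/2$, but we have not determined it. Also, when $\beta=0$, $z_0<z_*$ and the optimal solution is degenerate or not unique, we prove only Theorem 3.3 and the rate (9).
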